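# Global convergence of a continuous action-set learning automaton on an interval, with critical Hölder exponent 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Beigy and Meybodi proved that their Gaussian learning automaton converges with probability 1 when the penalty function is smooth and unimodal. We show that the same updating rule, projected on a compact interval and run with a slowly decreasing variance, finds the global optimum. Let the penalty function have a unique global minimizer and be Hölder continuous with an exponent above 1/3. Let the reinforcement be binary, which can always be arranged for a bounded signal. Then the mean of the automaton tends to the minimizer in probability. With probability 1, its time average tends to the minimizer and the average penalty tends to the minimum. For one explicit variance sequence, the mean itself converges with probability 1 if and only if the minimum penalty is zero. The exponent is sharp: no nonincreasing variance sequence tending to zero makes the average penalty optimal in all environments of exponent 1/3. For unimodal penalty functions on the real line and suitable faster variance sequences, we prove convergence with probability 1 assuming continuity at the minimizer only.

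*Keywords:* Learning automata; Continuous action-set; Global optimization; Stochastic approximation; Simulated annealing

## 1. Introduction

Many control problems, such as choosing the number of guard channels in a cellular network, require tuning a real parameter from noisy observations of its cost. A *continuous action-set learning automaton* (CALA) does this by drawing the parameter from a distribution and adjusting the distribution after each observation. The automaton of Santharam et al. [2] needs two observations per step and approaches a local minimum. Beigy and Meybodi [1] gave an automaton that needs one observation, and proved convergence with probability 1. Their proof requires a unimodal penalty function with a bounded second derivative.

This automaton is a one-observation relative of the Kiefer–Wolfowitz procedure [3], whose theory has since been extended in several directions. Lauand and Meyn [4] prove convergence of one-observation schemes for smooth functions with a single stationary point. Andrieu et al. [5] and Miasojedow and Zakrzewski [6] allow discontinuous functions. For general functions of this kind they show that a smoothed gradient becomes small, which does not identify a global minimum.

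Global minima can be reached by *simulated annealing*, in which injected noise is reduced slowly [7,8]. Maryak and Chin [9] observed that the error of a gradient estimate can replace the injected noise. The result closest to ours is due to Jia and Ouyang [10]. They prove convergence in distribution to the global minimizers for a two-observation Gaussian scheme without injected noise. Their result holds in any dimension, for $C^4$ functions and observation noise of constant variance. Gradient methods whose noise vanishes at the global minimum are studied in [11,12]. Different algorithms, such as random search [13,14] and the automata of [15], also handle multimodal functions. Our question is what the rule of [1] itself can achieve, with no stored candidates, repeated sampling or injected perturbation of the mean.

In this paper we answer this question for scalar actions. On a compact interval, and under a moment condition that every binary reinforcement satisfies, Theorem 1 removes both unimodality and differentiability. The penalty function may be nowhere differentiable and may have infinitely many local minima. Theorem 2 shows that the remaining regularity, Hölder continuity above 1/3, cannot be lowered to 1/3. At that exponent the automaton can settle on actions that are nearly the worst available. To our knowledge, neither global convergence at this regularity nor the threshold was known for a gradient-free scheme of this type. Theorem 3 returns to unimodal functions and contains the theorem of [1] for nonincreasing variances.

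Our proofs use several known ideas. The Lyapunov function is a scale function built from the Cramér–Lundberg exponent of one step. The exponent 1/3 comes from a cubic error term, as in Onsager's problem for the Euler equations [16,17], and the lacunary series in our counterexample is modelled on Eyink's example there [18]. Transport caused by state-dependent noise is known in physics as a ratchet effect [19].

Section 2 recalls the automaton, and Section 3 states the theorems. Section 4 applies them to call admission, and Section 5 concludes. Appendix A contains three lemmas and Appendix B the proofs of the theorems.

## 2. Learning automata

A stationary environment answers an action $\alpha$ with a reinforcement $\beta\in[0,1]$ whose conditional law, given the past, depends only on $\alpha$. Its *penalty function* is $M(\alpha)=E[\beta\mid\alpha]$. The environment is called *P-model* if $\beta\in\{0,1\}$.

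Fix a learning rate $a>0$, an initial mean $\mu_1$ and a deterministic sequence $\sigma_n>0$. At instant $n$ the automaton of [1] draws $\alpha_n=\mu_n+\sigma_n\xi_n$, where $\xi_n$ is standard normal and independent of the past. It receives $\beta_n$ and sets

$$\mu_{n+1}=\mu_n-a\beta_n\sigma_n(\alpha_n-\mu_n).\tag{1}$$

Theorem 1 of [1] gives $\mu_n\to\mu^*$ with probability 1 when $\sum\sigma_n^3=\infty$ and $\sum\sigma_n^4<\infty$. It assumes that $M$ has two bounded derivatives, and its proof uses $(\alpha-\mu^*)M'(\alpha)>0$ for every $\alpha\ne\mu^*$.

For its application, [1] confines actions and means to a compact interval $H$. After rescaling, let $H=[0,1]$, and let $\Pi$ be the projection on $H$. The *projected automaton* starts in $H$, applies $\Pi\alpha_n$ to the environment and sets

$$\mu_{n+1}=\Pi\big(\mu_n-a\beta_n\sigma_n(\alpha_n-\mu_n)\big).\tag{2}$$

We keep the unprojected $\alpha_n$ in (2). Accordingly we extend the environment to $\mathbb R$ by identifying $\alpha$ with $\Pi\alpha$, so that $M=M\circ\Pi$. The average penalty is $\bar\beta_n=n^{-1}\sum_{k\le n}\beta_k$.

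## 3. Convergence of the automaton

We begin with a heuristic explanation. For smooth $M$, a step of (1) has mean close to $-a\sigma^3M'$ and variance close to $a^2\sigma^4E[\beta^2]$. In a P-model environment $E[\beta^2]=M$, which suggests an equilibrium density of roughly $\exp(-2\log M/(a\sigma))$. The automaton should therefore anneal $2\log M$ at temperature $a\sigma$.

For rough $M$, each stretch of length $\sigma$ adds an error to this potential, and the error is cubic in the oscillation of $M$ over the stretch. With Hölder exponent $\gamma$, the errors can add up to order $\sigma^{3\gamma-1}$. The following assumptions make the argument rigorous.

**Assumption 1.** The sequence $\sigma_n$ is nonincreasing, $\sigma_n\to0$, $\sigma_n\log n\to\infty$, and $\sigma_n-\sigma_{n+1}=O(1/n)$.

**Assumption 2.** $M$ is continuous on $H$, has a unique global minimizer $\mu^*$ in $H$, and satisfies

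$$\int_0^1|M(x+h)-M(x)|^3\,dx=o(|h|)\qquad(h\to0).\tag{3}$$

Condition (3) holds if $M$ is Hölder continuous with an exponent $\gamma>1/3$. It also holds if $M$ is continuous and of bounded variation.

**Assumption 3.** There are $v,w\in C^2[0,1]$ such that $E[\beta^2\mid\alpha]=v(M(\alpha))$ and $E[\beta^3\mid\alpha]=w(M(\alpha))$.

This holds for every P-model environment, for noise-free observations, and for additive noise whose law does not depend on the action. Any other environment can be made P-model without changing $M$, by replacing $\beta$ with a coin toss of success probability $\beta$, as in [20].

**Theorem 1.** *Under Assumptions 1–3, the projected automaton has the following properties for every $a>0$ and $\mu_1\in H$.*

*(a) With probability 1, $n^{-1}\sum_{k\le n}|\mu_k-\mu^*|\to0$ and $\bar\beta_n\to M(\mu^*)$.*

*(b) For every $\delta>0$ there is $c>0$ such that $P(|\mu_n-\mu^*|\ge\delta)\le e^{-c/\sigma_n}$ for all large $n$.*

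*(c) If $M(\mu^*)=0$, $M$ is Hölder continuous with an exponent $\gamma>1/3$, and $\sigma_n\log n=o(\log\log n)$, then $\mu_n\to\mu^*$ with probability 1.*

*(d) If $M(\mu^*)>0$, then $\liminf\mu_n=0$ and $\limsup\mu_n=1$ with probability 1.*

The sequence

$$\sigma_n=\frac{\sqrt{\log\log(n+5)}}{\log(n+5)}\tag{4}$$

meets all the conditions on $\sigma_n$ and uses no information about the environment. Part (d) shows that, under Assumption 1, the zero minimum in (c) is necessary. When the minimum is positive, the running average of the means still converges with probability 1, by (a).

The next theorem shows that $o(|h|)$ cannot be replaced by $O(|h|)$ in (3), and that a slow decrease of $\sigma_n$ is needed.

**Theorem 2.** *Consider the projected automaton with any $a>0$, any $\mu_1\in H$ and a nonincreasing sequence $\sigma_n\to0$.*

*(a) For each $\eta\in(0,1/2)$ there is a P-model environment, depending only on $\eta$, such that $M$ is Hölder continuous with exponent $1/3$ and has a unique minimizer, $M(\mu^*)<\eta$, and the following hold. Under Assumption 1, $\liminf\bar\beta_n\ge1-\eta$ with probability 1. If $\sigma_n\log n$ is merely unbounded, then $\limsup E\bar\beta_n\ge1-\eta$.*

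*(b) If $\sigma_n\log n$ is bounded, there is a P-model environment, with $M$ smooth on $H$ and a unique minimizer, in which $\liminf\bar\beta_n>M(\mu^*)$ with positive probability.*

Thus, among P-model environments with a unique minimizer, the sequence (4) makes the average penalty optimal for every Hölder exponent above 1/3. No nonincreasing sequence tending to zero does so for exponent 1/3.

For unimodal $M$ there are no barriers to cross. A faster sequence then gives convergence of $\mu_n$ itself, whatever the minimum value and the noise.

**Theorem 3.** *Consider rule (1) on $\mathbb R$. Let $M$ be nonincreasing on $(-\infty,\mu^*]$, nondecreasing on $[\mu^*,\infty)$ and continuous at its unique minimizer $\mu^*$. Let $\sigma_n$ be nonincreasing with $\sigma_n\log n\to0$. Suppose that either*

*(i) $\sum\sigma_n^4=\infty$, or*

*(ii) $\sum\sigma_n^3=\infty$ and $M$ has a continuous nonzero derivative on $\mathbb R\setminus\{\mu^*\}$.*

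*Then $\mu_n\to\mu^*$ with probability 1.*

Case (i) allows jumps and flat pieces. Case (ii) contains the theorem of [1] for nonincreasing $\sigma_n$, since $\sum\sigma_n^4<\infty$ then forces $\sigma_n=O(n^{-1/4})$. For regular drifts, replacing square summability by a logarithmic condition is a known device [21].

## 4. An application to call admission

In [1] the action is the parameter $x=T+\pi$ of the limited fractional guard channel policy, which lies between zero and the number of channels. The handoff dropping probability $B_h(x)$ is strictly increasing [1, Property 1]. It is also Lipschitz, being continuous and, between consecutive integers, a rational function with positive denominator. Suppose that the target $p_h$ lies in its range. The penalty $|B_h(x)-p_h|$ then vanishes at a single point $x^*$, where in general it has a corner.

Suppose that a stationary environment supplies a binary reinforcement with this mean. By Theorem 1(c), the projected automaton with the sequence (4) converges to $x^*$ with probability 1, for any number of channels. Neither the corner nor the projection is covered by the convergence theorem of [1]. Stationarity is an idealization here: a reinforcement computed from a running estimate of $B_h$ depends on earlier actions and is outside our analysis.

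## 5. Conclusions

On a compact interval, with binary reinforcement and a slowly decreasing variance, the automaton of [1] attains the unique global minimum in the senses of Theorem 1 whenever the Hölder exponent exceeds 1/3. This exponent cannot be improved. The results are asymptotic, and the variance that they require decreases only logarithmically. The proofs use the order of the real line, so the critical regularity for vector actions remains open.

## Appendix A

This appendix concerns the projected automaton with continuous $M$. Let $\xi$ be standard normal, let $\beta$ be the response to $x+\sigma\xi$, and put $b=a\sigma^2$. Define

$$q(x)=\big(E|M(x+\sigma\xi)-M(x)|^3\big)^{1/3},\qquad \omega=\sup_xq(x),\qquad \tau=\frac1\sigma\int_0^1q^3\,dx .$$

Uniform continuity gives $\omega\to0$ as $\sigma\to0$. Under (3), dominated convergence gives $\tau\to0$. If $M$ is $\gamma$-Hölder, then $\omega=O(\sigma^\gamma)$ and $\tau=O(\sigma^{3\gamma-1})$.

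Put $m(x)=EM(x+\sigma\xi)$, $m_j=\sigma^jm^{(j)}$ and $\Delta=M(x+\sigma\xi)-m(x)$. Then $|m-M|\le q$ and $\|\Delta\|_3\le2q$. Differentiating the Gaussian density gives

$$m_1=E[\Delta\xi],\qquad m_2=E[\Delta\xi^2],\qquad m_3=E[\Delta(\xi^3-3\xi)],$$

and each of these is $O(q)$.

Fix $z\in[0,1)$ and $\ell\in(0,1]$ such that $M\ge\ell$ on $[z,1]$. The letter $K$ denotes a quantity $C\ell^{-C}$, where $C$ depends only on $a,v,w$ and may change between occurrences. Elsewhere, $c$ and $C$ are positive constants independent of $n$ and $\sigma$. Define

$$G(x,p)=E\int_0^{-\beta\xi}e^{pt}\,dt .$$

**Lemma 1.** *Let $\epsilon\in(0,1]$ and $\sigma\le1/4$, and suppose that $K\omega\le\epsilon$ for a sufficiently large $K$. For $x\ge z$, the function $G(x,\cdot)$ has a unique zero $p(x)$, and $|p(x)|\le Kq(x)$. Put*

$$U_\sigma(x)=\frac1\sigma\int_z^xp,\qquad f_\sigma(x)=\exp\frac{U_\sigma(x)-\epsilon(x-z)}{a\sigma},\qquad F_\sigma(x)=\frac1b\int_z^{\max(x,z)}f_\sigma .$$

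*Then, for $x\in H$,*

$$EF_\sigma(\Pi(x-b\beta\xi))-F_\sigma(x)\le E\big[e^{|\xi|};\,b|\xi|\ge|x-z|\big]-\frac{\epsilon\sigma}{K}f_\sigma(x)\mathbf 1_{\{x\ge z\}},\tag{A.1}$$

*and the first term on the right is less than 3. Moreover,*

$$|\partial_\sigma\log F_\sigma(x)|\le K\sigma^{-3}\qquad(z<x\le1).\tag{A.2}$$

**Proof.** Let $x\ge z$. We have $G(x,0)=-m_1$, and $G$ is strictly increasing in $p$. Since $E[\beta^2\mid\xi]\ge\ell^2$ for $\xi>0$,

$$\partial_pG\ge\tfrac12E[\beta^2\xi^2e^{-|\xi|}]\ge1/K\qquad(|p|\le1).\tag{A.3}$$

This gives the zero, with $|p(x)|\le Kq(x)\le1/4$.

Write $G$ as an integral over the action $\alpha=x+\sigma\xi$. The law of $\beta$ given $\alpha$ does not involve $x$ or $\sigma$, so we may differentiate under the integral. With $g=\int_0^{-\beta\xi}e^{pt}dt$, this gives

$$\sigma\partial_xG=E[\beta e^{-p\beta\xi}+\xi g],\qquad \sigma\partial_\sigma G=E[\beta\xi e^{-p\beta\xi}+(\xi^2-1)g].$$

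For $|p|\le1$, the first expression is $-m_2+O(|p|)$ and the second is bounded. By (A.3) and the implicit function theorem,

$$|p'|\le K\omega/\sigma,\qquad|\partial_\sigma p|\le K/\sigma .$$

Since $\log f_\sigma(x)=b^{-1}\int_z^x(p-\epsilon\sigma)$, the second bound proves (A.2).

Extend $p$ to the left of $z$ by the constant $p(z)$. This extends $f_\sigma$ to $\mathbb R$, and we put $\tilde F(x)=b^{-1}\int_z^xf_\sigma$. Since $|p-\epsilon\sigma|\le1$ and $b|p'|\le K\sigma\omega$,

$$\left|\frac{f_\sigma(x+bt)}{f_\sigma(x)}-e^{(p(x)-\epsilon\sigma)t}\right|\le K\sigma\omega\,t^2e^{|t|}.$$

Integrate from $0$ to $-\beta\xi$ and take expectations. For $x\ge z$, (A.3) and the smallness of $\omega$ give

$$E\tilde F(x-b\beta\xi)-\tilde F(x)\le f_\sigma(x)\big[G(x,p(x)-\epsilon\sigma)+K\sigma\omega\big]\le-\frac{\epsilon\sigma}Kf_\sigma(x).$$

The function $F_\sigma=\max(\tilde F,0)$ is nondecreasing and vanishes on $(-\infty,0]$, so projection does not increase it. It remains to account for steps that cross $z$, in either direction. Such a step requires $b|\xi|\ge|x-z|$, and its endpoint $u$ satisfies $|\tilde F(u)|\le e^{|u-z|/b}\le e^{|\xi|}$. This gives the first term of (A.1). Finally, $Ee^{|\xi|}<3$. $\square$

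Under Assumption 3 we have $t^2\le v(t)\le t$ on the range of $M$, which is an interval. Let $\Psi$ be a primitive of $2/v$ on the positive part of this interval. It is strictly increasing.

**Lemma 2.** *Under Assumption 3 and the conditions of Lemma 1,*

$$|U_\sigma(x)-\Psi(M(x))+\Psi(M(z))|\le K(\omega+\tau)\qquad(z\le x\le1).$$

**Proof.** Put $V=E[\beta^2\xi^2]$. For $x\ge z$ we have $V\ge\ell^2/2$ and $m\ge\ell/2$. Also $m$ lies in the range of $M$, so $v(m)\ge\ell^2/4$. Expanding $G(x,p(x))=0$ gives

$$0=-m_1+\frac p2V-\frac{p^2}6E[\beta^3\xi^3]+O(|p|^3).$$

By Assumption 3, Taylor's formula and Hölder's inequality,

$$V=v(m)+v'(m)m_2+O(q^2),\qquad E[\beta^3\xi^3]=E[(w(m+\Delta)-w(m))\xi^3]=O(q).$$

Since $|p|\le Kq$, it follows that

$$
\begin{aligned}
p&=\frac{2m_1}V+O(Kq^3)=\Psi'(m)m_1+\Psi''(m)m_1m_2+O(Kq^3)\\
&=\sigma\frac{d}{dx}\Big[\Psi(m)+\tfrac12\Psi''(m)m_1^2\Big]+O(Kq^3).
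\end{aligned}
$$

The last step uses $|\Psi'''(m)m_1^3|\le Kq^3$. Divide by $\sigma$, integrate, and use $|m-M|\le\omega$ and $|m_1|\le C\omega$. $\square$

Let $\mathcal F_n$ be the history before $\xi_n$ is drawn. The *drift* of an adapted sequence $Y_n$ is $E[Y_{n+1}-Y_n\mid\mathcal F_n]$.

**Lemma 3.** *Fix $y\in(z,1)$ and $\epsilon\in(0,1]$. Suppose that, for all small $\sigma$, $|U_\sigma|\le C$ on $[z,1]$ and $U_\sigma\ge2\epsilon$ on $[y,1]$. Put $Y_n=F_{\sigma_n}(\mu_n)$ and $N_n=\#\{k\le n:\mu_k\ge y\}$.*

*(i) Under Assumption 1, $N_n/n\to0$ with probability 1, and for large $n$,*

$$0\le Y_n\le e^{C/\sigma_n},\qquad E[Y_{n+1}-Y_n\mid\mathcal F_n]\le4-e^{c/\sigma_n}\mathbf 1_{\{\mu_n\ge y\}}.\tag{A.4}$$

*(ii) If $\sigma_n\to0$ is nonincreasing and $\sigma_n\log n$ is unbounded, then $\liminf EN_n/n=0$.*

**Proof.** Boundedness of $U_\sigma$ and (A.2) give, on $H$,

$$F_\sigma\le e^{C/\sigma},\qquad|F_{\sigma_{n+1}}-F_{\sigma_n}|\le e^{C/\sigma_{n+1}}(\sigma_n-\sigma_{n+1}).\tag{A.5}$$

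On $[y,1]$ we have $f_\sigma\ge e^{\epsilon/(a\sigma)}$. By (A.1), for large $n$ the drift of $Y_n$ is at most

$$3+e^{C/\sigma_{n+1}}(\sigma_n-\sigma_{n+1})-e^{c/\sigma_n}\mathbf 1_{\{\mu_n\ge y\}}.\tag{A.6}$$

Under Assumption 1, $e^{C/\sigma_n}=n^{o(1)}$. The middle term of (A.6) is then at most $n^{-1+o(1)}$, which proves (A.4). The martingale part of $Y_n$ has increments bounded by $n^{o(1)}$, so it is $o(n)$ with probability 1. Summing (A.4) gives $\sum_{k\le n}e^{c/\sigma_k}\mathbf 1_{\{\mu_k\ge y\}}=O(n)$. Since $e^{c/\sigma_k}\to\infty$, this proves (i).

For (ii), take expectations in (A.6) and sum:

$$\sum_{k\le n}e^{c/\sigma_k}P(\mu_k\ge y)\le3n+\sigma_1e^{C/\sigma_{n+1}}+O(1).$$

The right side is $O(n)$ along a subsequence, and (ii) follows. $\square$

## Appendix B

We use two standard facts. First, if $Z_n\ge0$ has drift at most $d_n$, where $d_n\ge0$ is deterministic, then the supermartingale inequality gives

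$$P\Big(\max_{N\le n\le N'}Z_n\ge\lambda\,\Big|\,\mathcal F_N\Big)\le\frac1\lambda\Big(Z_N+\sum_{N\le n<N'}d_n\Big).\tag{B.1}$$

Second, for the projected automaton with continuous $M$ and $\sigma_n\to0$, the strong law for bounded martingale differences gives

$$\bar\beta_n-\frac1n\sum_{k\le n}M(\mu_k)\to0\quad\text{with probability 1}.\tag{B.2}$$

**Proof of Theorem 1.** The automaton is symmetric under $x\mapsto1-x$, so in (a)–(c) it suffices to control deviations to the right of $\mu^*$. Fix $\mu^*<y'<y''\le1$. Choose first $y\in(\mu^*,y')$ and then $z\in(\mu^*,y)$ so that

$$\max_{[\mu^*,y]}M<\min_{[y',1]}M,\qquad M(z)<\min_{[y,1]}M.$$

Take $\ell=\min_{[z,1]}M>0$. By Lemma 2, $U_\sigma$ is bounded, and there is $\epsilon\in(0,1]$ such that, for all small $\sigma$,

$$\min_{[y,1]}U_\sigma\ge2\epsilon,\qquad\min_{[y',1]}U_\sigma\ge\max_{[z,y]}U_\sigma+3\epsilon.\tag{B.3}$$

We have $U_\sigma(z)=0$. Integrating $f_\sigma$ over $[z,y]$ and over $[y',y'']$, the second inequality therefore gives

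$$F_\sigma(y'')\ge e^{c/\sigma}(1+F_\sigma(y)).\tag{B.4}$$

*Part (a).* Lemma 3(i) applies, and $y$ can be arbitrarily close to $\mu^*$. Together with (B.2), this proves (a).

*Part (b).* Consider the instants $k\in[n-\sqrt n,n]$ for large $n$. Here $\sigma_k-\sigma_n=O(n^{-1/2})$, so (A.2) gives $F_{\sigma_k}(y)\le L:=\lceil2F_{\sigma_n}(y)\rceil$. Put $R=\lceil e^{c_1/\sigma_n}\rceil$. By (A.4) and (B.4), we can fix a small $c_1>0$ and then an integer $J$, both independent of $n$, such that:

- $Y_k\le R^J$ and $LR^J\le\sqrt n$;
- the drift of $Y_k$ is at most 4, and is at most $-R^3$ when $Y_k>L$;
- $F_{\sigma_n}(y'')>R^2L$.

Put $t_j=LR^j$. Let $1\le j\le J$, and condition on $\mathcal F_{n-t_j}$ on the event $Y_{n-t_j}\le R^2t_j$. Let $\rho$ be the first instant $k\ge n-t_j$ with $Y_k\le L$. Optional stopping gives

$$R^3\,E\big[\min(\rho,n-t_{j-1})-(n-t_j)\big]\le R^2t_j.$$

Since $t_j-t_{j-1}\ge t_j/2$, we obtain $P(\rho>n-t_{j-1})\le2/R$.

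After $\rho$ the drift is at most 4. Hence, for each $k\in[n-t_{j-1},n]$,

$$E[Y_k;\,\rho\le n-t_{j-1}]\le L+4t_j\le5t_j.$$

By Markov's inequality, the conditional probability that $Y_k>R^2t_{j-1}$ is at most $7/R$.

The condition $Y_{n-t_J}\le R^2t_J$ always holds. Apply the last estimate with $k=n-t_{j-1}$ for $j=J,\dots,2$, and with $k=n$ for $j=1$. This yields

$$P(\mu_n\ge y'')\le P(Y_n>R^2L)\le7J/R,$$

which proves (b).

*Part (c).* Keep $y,y',y''$, but let $z$ and $\ell$ vary. For large $j$ put

$$s=j^{-1/3},\qquad I_j=\{n:j\le\sigma_n^{-3}<j+1\},\qquad\ell=s^\kappa.$$

For $n\in I_j$ we have $0\le s-\sigma_n\le s^4$. Let $z$ be the largest point of $H$ with $M(z)\le\ell$. Then $z\to\mu^*$, $M(z)=\ell$, and $M\ge\ell$ on $[z,1]$.

Since $\gamma>1/3$ and $K=C\ell^{-C}$, we can fix $\kappa>0$ so small that $K(\omega+\tau+s)\to0$ uniformly for $\sigma\in[s/2,s]$. Lemmas 1 and 2 then apply with a fixed small $\epsilon$. The second inequality of (B.3) still holds, and therefore so does (B.4). Moreover, $v(t)\le t$ gives $U_\sigma\ge2\log(1/\ell)-O(1)$ on $[y',1]$. Hence

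$$F_s(y'')\ge\exp\big(c\,s^{-1}\log(1/s)\big).\tag{B.5}$$

The hypothesis on $\sigma_n$ implies $\log n=o(\sigma_n^{-1}\log(1/\sigma_n))$. Thus $|I_j|\le\exp(o(s^{-1}\log(1/s)))$.

For $n\in I_j$ put $\theta_n=\exp(-2Ks^{-3}(s-\sigma_n))$, with $K$ from (A.2). The functions $\theta_nF_{\sigma_n}$ are nonincreasing in $n\in I_j$, and they equal $(1+o(1))F_s$ uniformly on $H$. By (A.1), $\theta_nF_{\sigma_n}(\mu_n)$ has drift at most 3 within $I_j$. If $I_j$ is nonempty and $n_j$ is its first element, (B.1) gives

$$P(\mu_n\ge y''\text{ for some }n\in I_j)\le P(\mu_{n_j}>y)+C\,\frac{F_s(y)+|I_j|}{F_s(y'')}.$$

By part (b), (B.4) and (B.5), the right side is at most $e^{-cj^{1/3}}$ for large $j$. The Borel–Cantelli lemma proves (c).

*Part (d).* Take $z=0$, $\ell=M(\mu^*)$ and $\epsilon=1$. By Lemma 2, $U_\sigma$ is bounded, so (A.5) holds and $f_\sigma\ge e^{-C/\sigma}$ on $H$. Fix $\delta>0$. For $x\ge\delta$, the first term of (A.1) is at most $e^{-c/\sigma^4}$. Since $e^{C/\sigma_n}=n^{o(1)}$, the drift of $F_{\sigma_n}(\mu_n)$ is at most $-n^{-1/2}$ whenever $n$ is large and $\mu_n\ge\delta$.

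This sequence is nonnegative and $\sum n^{-1/2}=\infty$. By optional stopping, $\mu_n<\delta$ infinitely often with probability 1. Reflection gives the statement about the upper limit. $\square$

**Proof of Theorem 2.** *Part (a).* We first compute the cubic term that was discarded in Lemma 2. Consider a P-model environment in which $M$ is positive and $1/3$-Hölder, and take $z=0$. Then $\omega^3=O(\sigma)$. Since $\beta^k=\beta$, one more term of the expansion of $G$ gives

$$0=-m_1+\frac p2(m+m_2)-\frac{p^2}6(3m_1+m_3)+\frac{p^3}8m+O(\omega^4).$$

Put $r_j=m_j/m$, so that $\sigma r_j'=r_{j+1}-r_1r_j$. Solving by successive substitution, we obtain

$$
\begin{aligned}
p&=2r_1-2r_1r_2+2r_1^3+2r_1r_2^2+\tfrac43r_1^2r_3+O(\omega^4)\\
&=\sigma\big(2\log m-r_1^2+r_1^2r_2\big)'+\tfrac13r_1^2r_3+O(\omega^4).
\end{aligned}
$$

Therefore, uniformly on $H$,

$$U_\sigma(x)=2\log\frac{M(x)}{M(0)}+\frac1{3\sigma}\int_0^x\frac{m_1^2m_3}{m^3}+o(1).\tag{B.6}$$

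Now define, on $H$,

$$M(x)=\tfrac12+\lambda\big(\tfrac12-x\big)-\Lambda\sum_{k\ge k_0}2^{-k/3}\sin(2^kx).$$

The constant $\Lambda>0$ is fixed below and depends only on $\eta$. Choose $k_0$ so that $\Lambda\sum_{k\ge k_0}2^{-k/3}\le\eta/8$. Splitting the series at $2^k|h|\approx1$ shows that $M$ is $1/3$-Hölder.

Choose $\lambda\in(1-\eta,1-\eta/2)$ at which the concave function $\lambda\mapsto\min_HM$ is differentiable. Each minimizer $x$ supplies the supergradient $\frac12-x$, so the minimizer is unique. We have

$$\eta/8\le M\le1,\qquad M(1)<\eta,\qquad M>1-\eta\ \text{ on }[0,\eta/4].$$

Put $t_k=2^k\sigma$ and $A_k=t_k^{2/3}e^{-t_k^2/2}$. The sum $\sum_k(1+t_k^2)A_k$ is bounded by an absolute constant. For $x\in[\sqrt\sigma,1-\sqrt\sigma]$, the values of $M$ outside $H$ have an exponentially small effect, and

$$m_1=-\Lambda\sigma^{1/3}\sum_kA_k\cos(2^kx)+O(\sigma),\qquad m_3=\Lambda\sigma^{1/3}\sum_kt_k^2A_k\cos(2^kx)+O(\sigma).$$

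Hence

$$\frac{m_1^2m_3}\sigma=\Lambda^3\sum_{i,j,k}A_iA_jA_kt_k^2\cos(2^ix)\cos(2^jx)\cos(2^kx)+o(1).$$

Expand each product as a sum of cosines, and let $\chi(\sigma)$ be the constant term of the triple sum. It is bounded, and all contributions to it are nonnegative. For small $\sigma$ there is $r\ge k_0$ with $t_r\in(1/2,1]$, and the triple $(r,r,r+1)$ contributes $\frac14A_r^2A_{r+1}t_{r+1}^2$. Thus $\chi(\sigma)\ge\chi_0$ for an absolute constant $\chi_0>0$.

Every other frequency is a nonzero multiple of $2^{\min(i,j,k)}$. The triples with $2^{\min(i,j,k)}\le\sigma^{-1/2}$ have total weight $O(\sigma^{1/3})$. The nonconstant terms of the remaining triples contribute $O(\sqrt\sigma)$ to the integral over any interval. Also, $m_1^2m_3/\sigma$ is bounded on all of $H$, so the two boundary layers contribute $O(\sqrt\sigma)$.

It follows that the integral of $m_1^2m_3/\sigma$ over any subinterval of $H$ is $\Lambda^3\chi(\sigma)$ times its length, up to a uniform $o(1)$. Since $m\to M$ uniformly and $M^{-3}$ is a uniform limit of step functions, (B.6) becomes

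$$U_\sigma(x)=2\log\frac{M(x)}{M(0)}+\frac{\Lambda^3\chi(\sigma)}3\int_0^xM^{-3}+o(1).$$

Choose $\Lambda$ so that $2\log(\eta/8)+\Lambda^3\chi_0\eta/12=3$. For small $\sigma$, the function $U_\sigma$ is then bounded, and $U_\sigma\ge2$ on $[\eta/4,1]$. Lemma 3 with $y=\eta/4$ and $\epsilon=1$, together with (B.2), proves both assertions.

*Part (b).* Let $\sigma_n\le B/\log n$ for $n\ge2$, and put $\lambda=8aB$. Choose a smooth $M:H\to(0,1]$ that equals $e^{\lambda(x-1)}$ on $[0,1/2]$ and has its unique minimum at 1. Put

$$\varphi_n(x)=\min\Big\{1,\ \exp\frac{\lambda(x-3/8)}{a\sigma_n}\Big\}.$$

These functions are nonincreasing in $n$. For $x\in[1/8,3/8]$ and small $\sigma$,

$$Ee^{-\lambda\sigma\beta\xi}=1-\tfrac12\lambda^2\sigma^2M(x)+O(\sigma^3)\le1.$$

So an unprojected step from such a point does not increase $\varphi_n$ on average. The same is trivially true for $x\ge3/8$. Steps from $x<1/8$ and the projection at 0 add at most $3e^{-\lambda/(4a\sigma_n)}\le3n^{-2}$. Thus $\varphi_n(\mu_n)$ has drift at most $3n^{-2}$ for large $n$.

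Fix a large $N$. The event $\mu_N\le1/8$ has positive probability, since $M>0$ and $\xi_{N-1}$ is unbounded. Given this event, (B.1) shows that $\mu_n<3/8$ for all $n\ge N$ with probability at least $1/2$. In that case (B.2) gives $\liminf\bar\beta_n\ge M(0)>M(1)$. $\square$

**Proof of Theorem 3.** Let $\mu^*=0$ and fix $\delta>0$. By symmetry, it suffices to prove $\limsup\mu_n\le\delta$ with probability 1. Choose $z\in(0,\delta/3)$ and $h$ such that $M(3z)<h<M(\delta)$. Put $\Gamma(x,\sigma)=M(x+\sigma)-M(x-\sigma)$, and let $\phi$ be the standard normal density. For $x\ge z$ and $\sigma\le z/2$,

$$E[\beta\xi]=\int_0^\infty\Gamma(x,\sigma t)\,t\phi(t)\,dt\ge c\,\Gamma(x,\sigma)-e^{-z^2/(2\sigma^2)}.\tag{B.7}$$

Indeed, $\Gamma(x,\sigma t)$ is nonnegative and nondecreasing in $t$ for $t\le z/\sigma$.

*Step 1: $\mu_n\le2z$ infinitely often.* Fix a large $N$, and let $\rho$ be the first $n\ge N$ with $\mu_n\le2z$. Put $b_n=a\sigma_n^2$. Since $\sigma_n\log n\to0$, the last term of (B.7) is summable over $n$, and $\sup_nb_n|\xi_n|$ is square integrable.

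The sequence $\mu_n$ stopped at $\rho$ is therefore bounded below by an integrable variable, and it is a supermartingale up to summable errors. Hence this sequence and its martingale part converge, and $\sum_{N\le n<\rho}b_n\Gamma(\mu_n,\sigma_n)<\infty$.

Suppose that $\rho=\infty$, so that the limit is at least $2z$. In case (ii), the terms of the last series are eventually at least a positive multiple of $\sigma_n^3$. This is a contradiction.

In case (i), we use the following fact [22, Chapter VII, §5]: if the supremum of the absolute increments of a martingale is square integrable, then almost surely the martingale converges only where the sum of its conditional variances is finite. Here those variances are at least $c\,b_n^2$. Indeed, $\beta\xi\le0$ with probability at least $1/2$, while $\beta\xi\ge M(z)/2>0$ with probability bounded below. Since $\sum b_n^2=\infty$, this is again a contradiction. Thus $\rho<\infty$ with probability 1.

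*Step 2: late excursions do not reach $\delta$.* For large $j$ put $s=2^{-j}$ and $I_j=\{n:s\le\sigma_n<2s\}$. Then $|I_j|\le e^{o(1/s)}$. With $x^+=\max(x,0)$ and a small constant $\theta>0$, define

$$W_j(x)=\int_0^1M(x^++st/2)\,dt,\qquad f=e^{\theta W_j/s},\qquad F(x)=\int_0^{x^+}f.$$

The function $W_j$ is nondecreasing and $2/s$-Lipschitz. Also $W_{j+1}\le W_j$, $W_j(\delta)>h$, and $W_j\le M(3z)$ on $(-\infty,2z]$.

For $x\ge z$, the Lipschitz constant of $W_j$ on $[x-s/2,x+s/2]$ is at most $2\Gamma(x,s)/s$. Hence, for $|u|\le s/2$,

$$F(x+u)-F(x)\le f(x)\big[u+\theta\,\Gamma(x,s)s^{-2}u^2e^{2\theta|u|/s^2}\big].$$

Take $u=-b\beta\xi$ with $s\le\sigma<2s$, so that $b\le4as^2$. By (B.7), the bracket has expectation at most

$$b\,\Gamma(x,s)\big(-c+4a\theta E[\xi^2e^{8a\theta|\xi|}]\big)+be^{-z^2/(8s^2)}.$$

Fix $\theta$ so small that the first term is nonpositive. The event $|u|>s/2$ has probability at most $e^{-c/s^2}$, and $F$ is $e^{\theta/s}$-Lipschitz. So the expected increment of $F$ is at most 1 when $x\ge z$. For $x<z$, the bound $W_j\le M(3z)$ on $(-\infty,2z]$ shows that it is at most $2e^{\theta M(3z)/s}$. The latter bound therefore holds for all $x$.

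Put $h_j=h-1/j$, which exceeds $M(3z)$ for large $j$. If $W_j(x)\le h_j$, then $x<\delta$ and $F(x)\le\delta e^{\theta h_j/s}$. If $W_j(x)>h_{j+1}$, then $W_j\ge h_j+1/(4j^2)$ on $[x-s/(8j^2),x]\subset(0,\infty)$, and so

$$F(x)\ge\frac{s}{8j^2}\exp\Big(\frac{\theta h_j}s+\frac\theta{4j^2s}\Big).$$

Suppose that $W_j(\mu_n)\le h_j$ at some instant of $I_j$. By (B.1), the conditional probability that the remaining steps of $I_j$ take $W_j$ above $h_{j+1}$ is at most

$$\frac{8j^2}s\Big(\delta+2|I_j|e^{-\theta(h_j-M(3z))/s}\Big)e^{-\theta/(4j^2s)}.$$

These bounds are summable in $j$. If the level $h_{j+1}$ is not exceeded, then $W_{j+1}\le W_j$ shows that the starting condition holds for the next block. Empty blocks preserve this condition.

By Step 1, the starting condition holds at arbitrarily late stopping times. The probability of ever reaching $\delta$ after such a time is bounded by a tail of a convergent series. Hence $\limsup\mu_n\le\delta$ with probability 1. $\square$
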